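# The Sharp Relaxation Gap for Total Variation Isoperimetric Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isoperimetric profile of a shape records the least perimeter of a subset of each volume $t$. DeFord, Lavenant, Schutzman, and Solomon relaxed this problem using total variation and proved that the relaxed profile is the lower convex envelope of the true one. Their theorem does not say how much the relaxation loses. We prove that, in every dimension and with no convexity or topological assumption, the loss is at most the perimeter of a single ball. The volume of this ball is the distance from $t$ to the set of volumes at which the relaxation is exact. The constant is optimal. We also determine, for each $t$, the closure of the set of all possible pairs of relaxed and true values. The proof sweeps a ball through the shape along random lines and chains the sweeps into sets of exactly the prescribed volume.

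## 1. Introduction and Motivation.

Among all subsets of $\mathbb R^n$ of volume $t$, a ball has the least perimeter, namely
$$I_{\mathbb R^n}(t):=n\,\omega_n^{1/n}\,t^{(n-1)/n},$$
where $\omega_n$ is the volume of the unit ball. If the subsets must lie in a given shape $\Omega$, the least perimeter becomes the *isoperimetric profile* $I_\Omega(t)$. This function describes how contorted $\Omega$ is at each scale, and DeFord, Lavenant, Schutzman, and Solomon [4] proposed it as a compactness measure for voting districts.

The problem defining $I_\Omega$ is nonconvex, so they replaced it with a convex program, whose value $I^{\rm TV}_\Omega(t)$ is the *total variation (TV) profile*. Their central theorem [4, Proposition 3.5] states that $I_\Omega^{\rm TV}$ is the lower convex envelope of $I_\Omega$. A function can lie arbitrarily far above its convex envelope, however, wherever that envelope is affine. The TV profile always begins with an affine piece, and the experiments in [4] show several more. In this article we find the optimal bound for $I_\Omega$ on these pieces.

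### 1.1. Mathematical Overview.

Let $S_\Omega$ be the set of volumes at which the two profiles agree. Our main result, Theorem 3.1, is
$$I_\Omega^{\rm TV}(t)\ \le\ I_\Omega(t)\ \le\ I_\Omega^{\rm TV}(t)+I_{\mathbb R^n}\big(\operatorname{dist}(t,S_\Omega)\big).\tag{1.1}$$
Since $0\in S_\Omega$, this and the isoperimetric inequality give
$$\max\{I_\Omega^{\rm TV}(t),\,I_{\mathbb R^n}(t)\}\ \le\ I_\Omega(t)\ \le\ I_\Omega^{\rm TV}(t)+I_{\mathbb R^n}(t).\tag{1.2}$$
The error term in (1.2) does not depend on $\Omega$. Theorem 5.1 shows that smooth connected domains realize a dense subset of the pairs of values that (1.2) allows.

To prove (1.1), we must round a relaxed minimizer to a set. Intersecting with a randomly translated ball of volume $t$, in the manner of Lieb [10], adds the right amount of perimeter per unit volume. In a thin or porous domain, however, the resulting set is far too small. We therefore slide the ball along a line until it has collected volume exactly $t$. A reflection symmetry shows that the resulting capsules cover the domain uniformly on average. An explicit positive kernel shows that the area saved on their caps pays for their cylindrical sides. A line may run out of volume, so the last step is to chain many lines together.

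### 1.2. Earlier Work.

The relaxation is known to be exact for special domains in certain ranges of volume. This follows from Alter, Caselles, and Chambolle [1] for $C^{1,1}$ convex bodies, and from Leonardi and Saracco [8] for planar Jordan domains without necks, in both cases above the volume of a Cheeger set. The whole profile is understood for planar convex sets [14] and for Jordan domains without necks [9]. Fattah, Ftouhi, and Saracco [5] recently obtained sharp inequalities for the profiles of planar convex bodies. For general Jordan domains, Zhang, DeFord, and Solomon [16] construct upper bounds from the medial axis, which are exact in certain ranges or under conditions on the necks. We know of no earlier bound on $I_\Omega-I_\Omega^{\rm TV}$ that holds for arbitrary domains.

Several of our tools are borrowed. Sliding a window around a circle to divide two measures at once is a fair-division device; compare Stromquist and Woodall [15]. Guth's width–volume inequality [6] provides sweepouts of arbitrary domains with an unspecified dimensional constant, and is the closest relative of our construction that we know. Our chaining rule is the least-recently-used rule for memory caches [13]. The extremal examples are perforated domains in the spirit of Cioranescu and Murat [3]; porous Cheeger sets also appear in [7].

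## 2. Background and Preliminaries.

Throughout, $n\ge2$ and all sets are measurable. We write $|E|$ for volume, $P(E)=\mathrm{TV}[\mathbb 1_E]$ for perimeter in $\mathbb R^n$, and $P(E;\cdot)$ for the perimeter measure. Open balls are denoted by $B_r(x)$, and $B_r:=B_r(0)$.

### 2.1. Profiles.

For a bounded set $\Omega$ and $t\in[0,|\Omega|]$, define
$$I_\Omega(t):=\inf\{P(E):E\subseteq\Omega,\ |E|=t\},$$
$$I^{\rm TV}_\Omega(t):=\inf\Big\{\mathrm{TV}[f]:0\le f\le \mathbb 1_\Omega,\ \int f=t\Big\}.$$
Both infima are attained when finite. The function $I_\Omega^{\rm TV}$ is convex, and $I^{\rm TV}_\Omega\le I_\Omega$.

We call $\Omega$ a *domain* if $I^{\rm TV}_\Omega(t)<\infty$ for all $t<|\Omega|$. This is the standing assumption of [4], and it holds whenever $P(\Omega)<\infty$ or $|\partial\Omega|=0$. The *contact set*
$$S_\Omega:=\{s\in[0,|\Omega|]: I_\Omega(s)=I^{\rm TV}_\Omega(s)\}$$
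contains $0$ and $|\Omega|$. It also contains every $s$ near which $I_\Omega^{\rm TV}$ is not affine [4, §3.4]. Hence $\operatorname{dist}(t,S_\Omega)$ can be bounded from the graph of the TV profile alone.

### 2.2. Perimeter and Nested Pairs.

We use lower semicontinuity, compactness, and the co-area formula for total variation, together with the submodularity inequality
$$P(E\cup F)+P(E\cap F)\le P(E)+P(F);\tag{2.1}$$
see [2, 12]. We also use Riesz's rearrangement inequality [11, Theorem 3.7]: if $k\ge0$ is radial and nonincreasing, then $\iint_{D\times D}k(y-p)\,dy\,dp$ does not decrease when $D$ is replaced by a ball of the same volume.

A *nested pair* consists of sets $A_0\subseteq A_1\subseteq\mathbb R^n$ of finite perimeter such that $D:=A_1\setminus A_0$ is bounded and has volume $V>0$. The sets $A_i$ may have infinite volume. We represent $D$ by its points of positive upper density. Put $\lambda:=(P(A_1)-P(A_0))/V$, and define the *excess* of $F\subseteq D$ by
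$$J(F):=P(A_0\cup F)-P(A_0)-\lambda|F|.$$
Then $J$ is submodular and lower semicontinuous in $L^1$, and $J(\emptyset)=J(D)=0$. The signed measure
$$\sigma:=P(A_1;\cdot)-P(A_0;\cdot)-\lambda\mathbb 1_D\,dx$$
is supported in $\overline D$ and has total mass zero. It enters through the following form of the usual cut-and-paste inequality.

**Lemma 2.1.** *If $\Sigma$ is a bounded open Lipschitz set with $|\sigma|(\partial\Sigma)=0$, then*
$$J(D\cap\Sigma)\le\sigma(\Sigma)+\mathcal H^{n-1}(D\cap\partial\Sigma).$$

*Proof.* Let $\varphi_\varepsilon$ be a radial mollifier, and set $\eta_\varepsilon:=\mathbb 1_\Sigma*\varphi_\varepsilon$. The functions $f_\varepsilon:=(1-\eta_\varepsilon)\mathbb 1_{A_0}+\eta_\varepsilon\mathbb 1_{A_1}$ converge in $L^1_{\rm loc}$ to the indicator of $A_0\cup(D\cap\Sigma)$. By the product rule,
$$\mathrm{TV}[f_\varepsilon]\le P(A_0)+\lambda\int_D\eta_\varepsilon+\int\eta_\varepsilon\,d\sigma+\int_{\partial\Sigma}\mathbb 1_D*\varphi_\varepsilon\,d\mathcal H^{n-1}.$$
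The last integrand is at most $1$ and tends to $0$ outside $D$. Letting $\varepsilon\to0$ and using lower semicontinuity gives the claim. ∎

## 3. The Relaxation Gap.

We now state our bounds and reduce them to a single proposition, which is proved in §4.

### 3.1. Main results.

**Theorem 3.1 (Relaxation gap).** *For every domain $\Omega\subset\mathbb R^n$ and every $t\in[0,|\Omega|)$,*
$$\boxed{\,0\le I_\Omega(t)-I_\Omega^{\rm TV}(t)\le n\,\omega_n^{1/n}\operatorname{dist}(t,S_\Omega)^{(n-1)/n}.\,}$$

**Example 3.2 (Ball).** If $\Omega$ is a ball, then $I_\Omega=I_{\mathbb R^n}$ on $[0,|\Omega|]$, the TV profile is linear, and $S_\Omega=\{0,|\Omega|\}$. The gap equals $\big(1-(t/|\Omega|)^{1/n}\big)I_{\mathbb R^n}(t)$. Letting $t\to0$ shows that neither the constant nor the exponent in Theorem 3.1 can be improved.

By (1.2), the convex program of [4] determines $I_\Omega(t)$ within a factor of $2$ in every dimension. The estimate is better for less compact shapes. In the plane, let $q=4\pi t/I_\Omega(t)^2$ be the isoperimetric quotient of an optimal subset. Then (1.2) gives
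$$(1-\sqrt q)\,I_\Omega(t)\le I_\Omega^{\rm TV}(t)\le I_\Omega(t).$$

Theorem 3.1 rests on a statement that does not involve the relaxation: one can interpolate between any two nested sets at the cost of one ball.

**Theorem 3.3 (Interpolation).** *For every nested pair and every $t\in(0,V)$, there is a set $F\subseteq D$ with $|F|=t$ and*
$$P(A_0\cup F)\le\Big(1-\frac tV\Big)P(A_0)+\frac tV\,P(A_1)+I_{\mathbb R^n}\big(\min\{t,V-t\}\big).$$

### 3.2. From nested pairs to profiles.

*Proof of Theorem 3.1, assuming Theorem 3.3.* Let $t\in(0,|\Omega|)\setminus S_\Omega$ and $s\in S_\Omega$. It suffices to bound the gap at $t$ by $I_{\mathbb R^n}(|t-s|)$.

Let $\ell$ be an affine function supporting $I_\Omega^{\rm TV}$ at $t$. Every $E\subseteq\Omega$ satisfies $P(E)\ge\ell(|E|)$; call $E$ *tight* if equality holds. By (2.1), the union and the intersection of two tight sets are tight. If $f$ is a minimizer for $I^{\rm TV}_\Omega(t)$, the co-area formula gives
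$$\int_0^1\big[P(\{f>r\})-\ell(|\{f>r\}|)\big]\,dr=\mathrm{TV}[f]-\ell(t)=0.$$
Thus almost every level set is tight. Their mean volume is $t$, and none of the tight ones has volume $t$, because $t\notin S_\Omega$. Hence there are tight sets $A_0\subseteq A_1$ with $|A_0|<t<|A_1|$. By convexity, $I_\Omega^{\rm TV}=\ell$ on $[|A_0|,|A_1|]$.

If $|A_0|<s<|A_1|$, a minimizer $E$ for $I_\Omega(s)$ is therefore tight. In that case we replace the pair by $(E,E\cup A_1)$ if $s<t$, and by $(A_0\cap E,E)$ if $s>t$. In every case we obtain a nested pair of tight sets with
$$0<\min\{t-|A_0|,\ |A_1|-t\}\le|t-s|.$$
Theorem 3.3, applied with the volume $t-|A_0|$, gives a subset of $\Omega$ of volume $t$ and perimeter at most $\ell(t)+I_{\mathbb R^n}(|t-s|)$. ∎

### 3.3. Removing cheap pieces.

We next show that it is enough to treat pairs in which no small set has a small excess.

**Proposition 3.4.** *Let $t=\omega_n$, and consider a nested pair with $V>t$. Put $K(F):=J(F)-(n-1)|F|$. The following two conditions cannot both hold:*
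$$K(F)\ge0\quad\text{for all }F\subseteq D\text{ with }|F|\le t,\tag{3.1}$$
$$K(F)\ge t\quad\text{for all }F\subseteq D\text{ with }|F|=t.\tag{3.2}$$

*Proof of Theorem 3.3, assuming Proposition 3.4.* Passing to the pair of complements $(A_1^c,A_0^c)$ exchanges $F$ with $D\setminus F$ and $t$ with $V-t$. It therefore suffices to find, for every $t\in(0,V)$, a set of volume $t$ with excess at most $I_{\mathbb R^n}(t)$.

Among sets $E\subseteq D$ with $|E|\le t$, minimize
$$\Phi(E):=\frac{V-t}{V-|E|}\,J(E)+I_{\mathbb R^n}(t-|E|).$$
The coefficient of $J$ is continuous and bounded away from zero, so a minimizer $E$ exists by compactness and lower semicontinuity. If $|E|=t$, then $J(E)=\Phi(E)\le\Phi(\emptyset)=I_{\mathbb R^n}(t)$, as required.

Suppose instead that $t':=t-|E|>0$. Let $J'$ be the excess for the pair $(A_0\cup E,A_1)$, whose difference has volume $V':=V-|E|>t'$. For $F\subseteq D\setminus E$,
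$$J(E\cup F)=J'(F)+\Big(1-\frac{|F|}{V'}\Big)J(E).$$
Indeed, the two sides differ by an affine function of $|F|$, and they agree at $F=\emptyset$ and at $F=D\setminus E$. For $|F|\le t'$, the inequality $\Phi(E\cup F)\ge\Phi(E)$ now reads
$$\frac{V'-t'}{V'-|F|}\,J'(F)\ge I_{\mathbb R^n}(t')-I_{\mathbb R^n}(t'-|F|).$$
The right side is nonnegative and the coefficient on the left lies in $(0,1]$, so we may drop the coefficient.

Rescale so that $t'=\omega_n$. The concave function $I_{\mathbb R^n}$ has value $nt'$ and slope $n-1$ at $t'$. Hence $J'(F)\ge(n-1)|F|$ for $|F|\le t'$, and $J'(F)\ge nt'$ for $|F|=t'$. This contradicts Proposition 3.4. ∎

## 4. Sweeping and Chaining.

This section proves Proposition 3.4. We fix $t=\omega_n$, assume (3.1) and (3.2), and seek a contradiction. Choose $\rho$ with $\overline D\subset B_{\rho-1}$. The symbol $\mathbb E_e$ denotes the average over $e\in S^{n-1}$. All sets below depend measurably on their parameters and $K$ is lower semicontinuous, so the integrals we write are defined.

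### 4.1. Slabs.

When $D$ is not much larger than the set we want, flat cuts suffice.

**Lemma 4.1.** *Condition (3.2) implies $V>3t$.*

*Proof.* For $e\in S^{n-1}$, let $g_e(s):=\mathcal H^{n-1}(D\cap\{y\cdot e=s\})$ and $G_e(s):=\int_{-\infty}^sg_e$. Choose $a$ uniformly in $(0,V)$, and put
$$\Sigma:=\{y\in B_\rho: G_e(y\cdot e)\in(a,a+t)+V\mathbb Z\}.$$
Then $|D\cap\Sigma|=t$. Each point of $B_\rho$ lies in $\Sigma$ with probability $t/V$, so $\sigma(\Sigma)$ has mean zero. Almost surely, the boundary of $\Sigma$ in $B_\rho$ consists of two hyperplane sections that $|\sigma|$ does not charge. The height of each has density $g_e/V$. Condition (3.2) and Lemma 2.1 therefore give $nt\le\frac2V\int g_e^2$ for every $e$.

Next,
$$\int g_e^2=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\iint_{D\times D}\mathbb 1\{|(y-p)\cdot e|<\varepsilon\}\,dy\,dp.$$
After averaging over $e$, the kernel is radial and nonincreasing. By Fatou's lemma and Riesz's inequality, $\mathbb E_e\int g_e^2$ is at most its value for a ball of radius $R=(V/t)^{1/n}$. Thus
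$$nt\le\frac2V\,\omega_{n-1}^2\int_{-R}^R(R^2-s^2)^{n-1}\,ds.\tag{4.1}$$
Lemma A.1 in the appendix shows that (4.1) fails when $V\le3t$. ∎

### 4.2. Sweeping a ball along a line.

Given $e\in S^{n-1}$ and $\xi\in e^\perp$, let $x(s):=\xi+se$. The balls $B_1(x(s))$ sweep out an oriented *tube* $T$. A point $y\in T$, with projection $y'$ on $e^\perp$, enters and leaves the moving ball at the times
$$s_{\rm in}(y)=y\cdot e-\sqrt{1-|y'-\xi|^2},\qquad s_{\rm out}(y)=y\cdot e+\sqrt{1-|y'-\xi|^2}.$$
Let $M:=|D\cap T|$, and define the continuous nondecreasing functions
$$m_{\rm in}(s):=|\{p\in D\cap T:s_{\rm in}(p)<s\}|,\qquad m_{\rm out}(s):=|\{p\in D\cap T:s_{\rm out}(p)<s\}|.$$
They satisfy
$$m_{\rm in}(s)-m_{\rm out}(s)=|D\cap B_1(x(s))|\le t.\tag{4.2}$$

Set $\operatorname{in}(y):=m_{\rm in}(s_{\rm in}(y))$ and $\operatorname{out}(y):=m_{\rm out}(s_{\rm out}(y))$. Each of these maps sends Lebesgue measure on $D\cap T$ to Lebesgue measure on $[0,M]$. By (4.2), $\operatorname{in}\le\operatorname{out}+t$. For $-t<a<M$, the *window*
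$$W_a:=\{y\in D\cap T:\operatorname{out}(y)>a,\ \operatorname{in}(y)<a+t\}$$
therefore has volume $\min\{a+t,M\}-\max\{a,0\}\le t$. We define the cost of the tube by
$$Q(T):=\int_{-t}^MK(W_a)\,da.$$
The integrand is nonnegative by (3.1).

We average over tubes using $\langle\,\cdot\,\rangle:=\omega_{n-1}^{-1}\,\mathbb E_e\int_{e^\perp}(\cdot)\,d\xi$. With this normalization, $\langle\mathbb 1_T(y)\rangle=1$ for every $y$, and $\langle M\rangle=V$. Finally, let $C_n:=(n-1)\omega_{n-1}/(n\omega_n)$ and
$$\kappa(w):=C_n\int_{|w|/2}^1\frac{(1-u^2)^{(n-1)/2}}{u^2}\,du\quad\text{for }|w|<2,\qquad\kappa(w):=0\quad\text{otherwise}.$$

**Lemma 4.2.** *We have $\int\kappa=t$ and*
$$\langle Q\rangle\le\iint_{D\times D}\kappa(y-p)\,dy\,dp=tV-\iint_{D\times D^c}\kappa(y-p)\,dy\,dp.$$

*Proof.* Fix a tube. For all but countably many $a$, we can define $s_1$ and $s_2$ as follows.

- If $a<0$, then $s_1:=-\rho$. Otherwise $s_1$ is the unique solution of $m_{\rm out}(s_1)=a$.
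- If $a+t>M$, then $s_2:=\rho$. Otherwise $s_2$ is the unique solution of $m_{\rm in}(s_2)=a+t$.

By (4.2), $s_1\le s_2$. Consider the capsule $\Sigma_a:=\bigcup_{s_1\le s\le s_2}B_1(x(s))$. A point $y\in\overline D\cap T$ lies in $\Sigma_a$ exactly when
$$\operatorname{in}(y)-t<a<\operatorname{out}(y).\tag{4.3}$$
In particular, $W_a=D\cap\Sigma_a$.

The boundary of $\Sigma_a$ consists of a back hemisphere, a front hemisphere, and a cylindrical side. For almost every $\xi$ we have $|\sigma|(\partial T)=0$, and in a given tube $|\sigma|$ charges only countably many of the open hemispheres. Lemma 2.1 thus applies for almost all parameters. Since $\int|W_a|\,da=tM$,
$$\langle Q\rangle\le\Big\langle\int\sigma(\Sigma_a)\,da\Big\rangle+\Big\langle\int\mathcal H^{n-1}(D\cap\partial\Sigma_a)\,da\Big\rangle-(n-1)tV.\tag{4.4}$$

*The capsules cover uniformly.* Fix $e$ and two points $y,p$. The reflection $\xi\mapsto y'+p'-\xi$ preserves the set of tubes containing both points, and it exchanges $|y'-\xi|$ with $|p'-\xi|$. It therefore turns $s_{\rm out}(p)-s_{\rm out}(y)$ into $s_{\rm in}(p)-s_{\rm in}(y)$. So the tubes in which $p$ leaves before $y$ have the same measure as those in which $p$ enters before $y$. Integrating over $p\in D$ gives
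$$\big\langle\mathbb 1_T(y)\,(\operatorname{out}(y)-\operatorname{in}(y))\big\rangle=0.$$
By (4.3), $\langle\int\mathbb 1_{\Sigma_a}(y)\,da\rangle=t$ for every $y\in\overline D$. The first term of (4.4) is thus $t\,\sigma(\mathbb R^n)=0$.

*The sides.* For $|s|<\rho$, the equator $x(s)+(S^{n-1}\cap e^\perp)$ lies on the side of $\Sigma_a$ when $m_{\rm in}(s)-t<a<m_{\rm out}(s)$. This interval has length $t-|D\cap B_1(x(s))|$. We use $d\xi\,ds=dx$ and $\mathcal H^{n-2}(S^{n-2})=(n-1)\omega_{n-1}$. The sides then contribute
$$(n-1)\int_D\mathbb E_\nu\big[t-|D\cap B_1(y-\nu)|\big]\,dy=(n-1)tV-\iint_{D\times D}\kappa_{\rm side}(y-p)\,dy\,dp,$$
where $\nu$ is uniform on $S^{n-1}$. Writing $X:=|w|/2$, the kernel vanishes for $X\ge1$, and for $X<1$ it equals
$$\kappa_{\rm side}(w)=(n-1)\,\mathbb P_\nu\{|w-\nu|<1\}=(n-1)\,C_n\int_X^1(1-u^2)^{(n-3)/2}\,du.$$
The first expression shows that $\int\kappa_{\rm side}=(n-1)t$.

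*The caps.* The hemispheres at $s=\pm\rho$ miss $D$. Any other front hemisphere, centered at $x=x(s)$, is counted with weight $da=m_{\rm in}'(s)\,ds$, where
$$m_{\rm in}'(s)=\int_{S^{n-1}}\mathbb 1_D(x+\nu')\,(\nu'\cdot e)_+\,d\nu'.$$
The same formula holds for back hemispheres, with $-e$ in place of $e$. For unit vectors $\nu,\nu'$,
$$\mathbb E_e\big[\,|\nu'\cdot e|\;\mathbb 1\{(\nu\cdot e)(\nu'\cdot e)>0\}\big]=\tfrac12\,\mathbb E_e\big[\,|\nu'\cdot e|+\operatorname{sgn}(\nu\cdot e)\,\nu'\cdot e\,\big]=\frac{\omega_{n-1}}{n\omega_n}(1+\nu\cdot\nu').$$
The two caps together therefore contribute
$$\int_D\mathbb E_\nu\int_{S^{n-1}}\mathbb 1_D(y+\nu'-\nu)\,(1+\nu\cdot\nu')\,d\nu'\,dy.$$
Put $w=\nu'-\nu$ and $X=|w|/2$, so that $1+\nu\cdot\nu'=2(1-X^2)$. The image of $d\nu'$ under $X$ is
$$(n-1)\,\omega_{n-1}\,2^{n-1}X^{n-2}(1-X^2)^{(n-3)/2}\,dX.$$
Averaging over $\nu$ makes the direction of $w$ uniform, and the radial part of $dw$ is $n\omega_n2^nX^{n-1}dX$. So the contribution of the caps is $\iint_{D\times D}\kappa_{\rm cap}(y-p)\,dy\,dp$, where
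$$\kappa_{\rm cap}(w)=C_n\,\frac{(1-X^2)_+^{(n-1)/2}}{X},\qquad\int\kappa_{\rm cap}=\mathbb E_\nu\int_{S^{n-1}}(1+\nu\cdot\nu')\,d\nu'=nt.$$

The difference $\kappa_{\rm cap}-\kappa_{\rm side}$ vanishes at $X=1$, and its derivative in $X$ is $-C_n(1-X^2)^{(n-1)/2}X^{-2}$. It therefore equals $\kappa$. Hence $\int\kappa=t$, and substituting into (4.4) proves the lemma. ∎

### 4.3. Chaining tubes.

Condition (3.2) applies only to windows of volume exactly $t$. Windows near the ends of a tube are smaller, and a tube with $M<t$ has no full window. We now combine windows from successive tubes, which may overlap.

Let $T_1,\dots,T_N$ be tubes. Put $M_k:=|D\cap T_k|$, $L_k:=M_1+\dots+M_k$, and $L:=L_N$. A *visit* is a pair $(y,k)$ with $y\in D\cap T_k$, and we measure sets of visits by summing volumes over $k$. Extend the two coordinates to visits by
$$\operatorname{in}(y,k):=L_{k-1}+\operatorname{in}_{T_k}(y),\qquad\operatorname{out}(y,k):=L_{k-1}+\operatorname{out}_{T_k}(y).$$
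Each sends the measure on visits to Lebesgue measure on $[0,L]$, and still $\operatorname{in}\le\operatorname{out}+t$. For $a,b\in[0,L]$, let
$$U(a,b):=\{y:\text{some visit }(y,k)\text{ has }\operatorname{out}(y,k)>a\text{ and }\operatorname{in}(y,k)<b\},$$
and put $v(a,b):=|U(a,b)|$. The function $v$ is continuous, nonincreasing in $a$, and nondecreasing in $b$.

Two consecutive visits $(y,k)$ and $(y,k')$ of the same point determine a *gap*
$$(a',b'):=(\operatorname{out}(y,k),\operatorname{in}(y,k')).$$
Let $\Gamma$ be the resulting measure on $[0,L]^2$. Both of its marginals are bounded by Lebesgue measure. Call a gap *short* if $v(a',b')\le t$, and let $\Gamma_0$ be the restriction of $\Gamma$ to short gaps. Write $H$ for the total mass of $\Gamma_0$. In the language of caches, $H$ counts the hits in a least-recently-used cache of capacity $t$.

**Lemma 4.3.** *For every finite sequence of tubes,*
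$$t\,(L-H-t)\le\sum_{k=1}^NQ(T_k).$$

*Proof.* If $v(0,L)\le t$, every gap is short and $L-H=v(0,L)\le t$, so there is nothing to prove. Assume $v(0,L)>t$.

*Step 1: a formula for $v$.* Suppose $b\ge a+t$. Since $\operatorname{in}\le\operatorname{out}+t$, the visits with $\operatorname{out}>a$ and $\operatorname{in}<b$ have measure $b-a$. For a given $y\in U(a,b)$, these visits are consecutive. Their number is one more than the number of gaps of $y$ with $a'>a$ and $b'<b$. Therefore
$$v(a,b)=b-a-\Gamma\{a'>a,\ b'\le b\}.\tag{4.5}$$

*Step 2: a measure on sets of volume $t$.* Define
$$\alpha(a):=a-\Gamma_0\{a'\le a\},\qquad\beta(b):=b-\Gamma_0\{b'\le b\}.$$
Both functions are nondecreasing and $1$-Lipschitz. For all $a,b$,
$$\beta(b)-\alpha(a)=b-a-\Gamma_0\{a'>a,\ b'\le b\}+\Gamma_0\{a'\le a,\ b'>b\}.\tag{4.6}$$
Let $a_*$ be the least $a$ with $v(a,L)=t$. For $a\in[0,a_*]$, put $b(a):=\max\{b:v(a,b)\le t\}$. Then $v(a,b(a))=t$ and $b(a)\ge a+t$.

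By monotonicity of $v$, every gap with $a'>a$ and $b'\le b(a)$ is short, and no gap with $a'\le a$ and $b'>b(a)$ is short. Comparing (4.5) with (4.6) gives
$$\beta(b(a))-\alpha(a)=t.\tag{4.7}$$
The measure $d\alpha$ on $[0,a_*]$ consequently has three properties.

1. Its total mass is $\alpha(a_*)=\beta(L)-t=L-H-t$.
2. Both $d\alpha$ and its image under $a\mapsto b(a)$ are bounded by Lebesgue measure. For the image, (4.7) shows that $\{a:b(a)\in[b_1,b_2]\}$ has mass at most $\beta(b_2)-\beta(b_1)$.
3. The set of $a$ with $a\le L_{k-1}$ and $b(a)\ge L_k$ has mass at most $(t-M_k)_+$. Indeed, $\beta(L_k)-t\le\alpha(a)\le\alpha(L_{k-1})$ on this set. A gap joins two different indices, so $\Gamma\{a'>L_{k-1},\,b'\le L_k\}=0$. Hence (4.6) gives $\beta(L_k)-\alpha(L_{k-1})\ge M_k$.

By (3.2) and the first property,
$$t\,(L-H-t)\le\int_0^{a_*}K\big(U(a,b(a))\big)\,d\alpha(a).\tag{4.8}$$

*Step 3: charging to windows.* By submodularity and (3.1), we have $K(F\cup F')\le K(F)+K(F')$ whenever $|F\cup F'|\le t$. For $d\alpha$-almost every $a$, there are indices $i\le j$ with $a\in(L_{i-1},L_i)$ and $b(a)\in(L_{j-1},L_j)$.

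If $i=j$, then $b(a)=a+t$, and $U(a,b(a))$ is the window of $T_i$ with parameter $a-L_{i-1}$. If $i<j$, then $U(a,b(a))$ is the union of the following sets, each of which has volume at most $t$.

- A final part of $D\cap T_i$. This is again the window of $T_i$ with parameter $a-L_{i-1}\in(0,M_i)$.
- The sets $D\cap T_k$ for $i<k<j$. Each is the window of $T_k$ for every parameter in $(M_k-t,0)$.
- An initial part of $D\cap T_j$. This is the window of $T_j$ with parameter $b(a)-L_{j-1}-t\in(-t,\min\{0,M_j-t\}]$.

We bound $K$ of the union by the sum over these pieces and integrate against $d\alpha$. For a given tube, the three roles use disjoint ranges of parameters. By the second property, the parameters in the first and third roles receive at most Lebesgue measure. By the third property, the second role receives at most the length of its range. Since $K\ge0$ on all windows, the right side of (4.8) is at most $\sum_kQ(T_k)$. ∎

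### 4.4. Choosing the tubes.

It remains to choose a sequence with few short gaps. In the plane we use a tiling, and in higher dimensions we use independent random tubes.

*Proof of Proposition 3.4.* By Lemma 4.1, $V>3t$. Put
$$\Delta:=\iint_{D\times D^c}\kappa(y-p)\,dy\,dp.$$
This is positive, because $D$ is bounded and has positive volume. Lemma 4.2 states that $\langle Q\rangle\le tV-\Delta$.

*The case $n=2$.* Tile the plane by strips of width $2$ parallel to $e$. List those that meet $B_\rho$, and repeat the list $m$ times, so that $L=mV$.

Consider a gap $(a',b')$ of a point $y$. Up to a null set, $U(a',b')$ contains all of $D$ except the points $p$ in the strip of $y$ with $s_{\rm in}(p)\ge s_{\rm in}(y)$ and $s_{\rm out}(p)\le s_{\rm out}(y)$. Such points satisfy $s_{\rm in}(y)\le p\cdot e\le s_{\rm out}(y)$, so they lie in a square of side $2$. Thus
$$v(a',b')\ge V-4>3\pi-4>t,$$
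and no gap is short.

Letting $m\to\infty$ in Lemma 4.3 shows that the costs of the strips in the tiling add up to at least $tV$. Averaging over $e$ and over translations of the tiling gives $tV\le\langle Q\rangle\le tV-\Delta$, a contradiction.

*The case $n\ge3$.* Choose $T_1,\dots,T_N$ independently, with $e$ uniform on $S^{n-1}$ and $\xi$ uniform in $e^\perp\cap B_\rho$. Each $y\in D$ lies in $T_k$ with probability $\pi_0:=\rho^{1-n}$. Hence $\mathbb EL=N\pi_0V$ and $\mathbb EQ(T_k)=\pi_0\langle Q\rangle$.

To bound $H$, define
$$b_k:=\max\{b:v(L_k,b)\le t\},\qquad Z_k:=U(L_k,b_k).$$
The set $Z_k$ has volume at most $t$ and depends only on $T_{k+1},\dots,T_N$. Suppose the visit $(y,k)$ is followed by a short gap $(a',b')$. Then $v(L_k,b')\le v(a',b')\le t$, so $b'\le b_k$. Apart from a null set of visits, this means that $y\in Z_k$. Thus $H\le\sum_k|T_k\cap Z_k|$, and independence gives $\mathbb EH\le N\pi_0t$.

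Take expectations in Lemma 4.3, divide by $N\pi_0$, and let $N\to\infty$. We obtain
$$t(V-t)\le\langle Q\rangle\le tV-\Delta,$$
that is, $\Delta\le t^2$. Lemma A.2 shows that $\Delta>t^2$ whenever $n\ge3$ and $V>3t$, which is the desired contradiction. ∎

This completes the proofs of Theorems 3.1 and 3.3.

## 5. Examples.

Example 3.2 attains the optimal constant only in a limit where $I_\Omega^{\rm TV}(t)$ is negligible compared with $I_{\mathbb R^n}(t)$. One might hope for a better bound when the TV profile is large. Perforated balls show that there is none.

**Theorem 5.1.** *Fix $t>0$. As $\Omega$ ranges over domains with $|\Omega|>t$, the closure of the set of pairs $(I^{\rm TV}_\Omega(t),I_\Omega(t))$ is*
$$\big\{(y,z):\ \max\{y,I_{\mathbb R^n}(t)\}\le z\le y+I_{\mathbb R^n}(t)\big\}.$$
*The same holds if $\Omega$ is required to be smooth and connected.*

*Proof.* One inclusion is (1.2). For the other, fix $g>0$ and $R$ with $|B_R|>t$. For small $\varepsilon$, define $\delta$ by $n\omega_n\delta^{n-1}=g\varepsilon^n$, and note that $\delta/\varepsilon\to0$. Let $x_i$ range over the points of $\varepsilon\mathbb Z^n$ for which $x_i+[-\varepsilon/2,\varepsilon/2]^n\subset B_R$. Set
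$$\Omega_\varepsilon:=\overline{B_R}\setminus\bigcup_iB_\delta(x_i).$$
This domain is smooth and connected. We claim that, as $\varepsilon\to0$,
$$I^{\rm TV}_{\Omega_\varepsilon}(t)\to\frac{nt}R+gt,\qquad I_{\Omega_\varepsilon}(t)\to I_{\mathbb R^n}(t)+gt.\tag{5.1}$$
The quantity $nt/R$ takes every value in $(0,I_{\mathbb R^n}(t))$. The limits in (5.1) therefore fill the interior of the region in the statement, so the claim proves the theorem.

*Upper bounds.* The total volume of the holes tends to $0$, and $P(\Omega_\varepsilon)\to P(B_R)+g|B_R|$. For the TV profile, test with a multiple of $\mathbb 1_{\Omega_\varepsilon}$. For the true profile, test with $\Omega_\varepsilon\cap B_r$, choosing $r$ to give volume $t$. These competitors give the upper bounds in (5.1).

*A lower semicontinuity estimate.* We show that if $E_\varepsilon\subseteq\Omega_\varepsilon$ have bounded perimeters and converge in $L^1$ to $E$, then
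$$\liminf P(E_\varepsilon)\ge P(E)+g|E|.\tag{5.2}$$
Pass to a subsequence that attains the lower limit and along which $P(E_\varepsilon;\cdot)$ converges weakly to a measure $\mu$. Then $\mu\ge P(E;\cdot)$.

Define a Lipschitz vector field by $z_\varepsilon(x):=-\psi(|x-x_i|)\frac{x-x_i}{|x-x_i|}$ on each ball $B_{\varepsilon/2}(x_i)$, and by $z_\varepsilon:=0$ elsewhere. Here $\psi(s):=s/\delta$ for $s\le\delta$, and
$$\psi(s):=\Big(\frac\delta s\Big)^{n-1}\frac{(\varepsilon/2)^n-s^n}{(\varepsilon/2)^n-\delta^n}\qquad\text{for }\delta\le s\le\varepsilon/2.$$
We have $|z_\varepsilon|\le1$ and $\|z_\varepsilon\|_{L^1}=O(\varepsilon)$. On each shell $\delta<|x-x_i|<\varepsilon/2$, the divergence of $z_\varepsilon$ is a constant bounded independently of $\varepsilon$, and its integral is $g\varepsilon^n$. Hence $\mathbb 1_{\Omega_\varepsilon}\nabla\cdot z_\varepsilon$ converges weakly-$*$ in $L^\infty$ to $g\mathbb 1_{B_R}$. For every nonnegative $\zeta\in C_c^1(\mathbb R^n)$,
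$$\int\zeta\,d\mu\ge\lim_{\varepsilon\to0}\int_{E_\varepsilon}\nabla\cdot(\zeta z_\varepsilon)=g\int_E\zeta.$$
So $\mu$ dominates both $P(E;\cdot)$ and $g\mathbb 1_E\,dx$. These two measures are mutually singular, so $\mu$ dominates their sum. This proves (5.2).

*Lower bounds.* Apply (5.2) to convergent subsequences of minimizers for $I_{\Omega_\varepsilon}(t)$. The isoperimetric inequality then gives the second limit in (5.1).

For the first limit, let $E_\varepsilon$ attain the Cheeger constant $h_\varepsilon:=\min P(F)/|F|$, where $F\subseteq\Omega_\varepsilon$ and $|F|>0$. The co-area formula gives $I^{\rm TV}_{\Omega_\varepsilon}(t)\ge h_\varepsilon t$. The numbers $h_\varepsilon$ are bounded, so the isoperimetric inequality bounds $|E_\varepsilon|$ away from zero. Any subsequential limit $E\subseteq B_R$ satisfies $P(E)\ge(n/R)|E|$. By (5.2), $\liminf h_\varepsilon\ge n/R+g$. ∎

Taking $y=I_{\mathbb R^n}(t)$ shows that the factor $2$ mentioned in §3.1 is also optimal.

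## 6. Discussion and Conclusion.

The convex envelope theorem of [4] identifies what the total variation relaxation computes. Theorem 3.1 adds that the true profile exceeds this value by at most the perimeter of one ball, however thin, porous, or disconnected the shape may be. Theorem 5.1 shows that the value of the TV profile at a given volume implies no better bounds. Several questions remain.

- Our constant is approached as $t/|\Omega|\to0$. We do not know the largest possible gap for a fixed ratio $t/|\Omega|$.
- The reflection in Lemma 4.2 uses only the central symmetry of the ball, but the kernel computation uses rotations. It is natural to ask whether Theorem 3.1 holds for anisotropic perimeters, with the Wulff shape in place of the ball.
- The reduction in §3.3 solves an auxiliary nonconvex problem. A practical rounding procedure with the same guarantee would supply an inscribed region to accompany each computed value of the TV profile.

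## Appendix A. Two estimates for balls.

We verify the numerical facts used in §4. Recall that $t=\omega_n$.

**Lemma A.1.** *Inequality (4.1) fails if $V\le3t$.*

*Proof.* Let $c_m:=\int_{-1}^1(1-x^2)^m\,dx$, so that $\omega_n=\omega_{n-1}c_{(n-1)/2}$. The right side of (4.1) equals $nt\,q_nR^{n-1}$, where
$$q_n:=\frac{2c_{n-1}}{n\,c_{(n-1)/2}^2}.$$
We must show that $3^{(n-1)/n}q_n<1$. This holds for $n=2$ and $n=3$, because $q_2=16/(3\pi^2)$ and $q_3=2/5$. The recursion $c_m=\frac{2m}{2m+1}c_{m-1}$ gives
$$\frac{q_{n+2}}{q_n}=\frac{4n^2(n+2)}{(n+1)(2n+1)(2n+3)}<1.$$
Both $q_4=1024/(315\pi^2)$ and $q_5=2/7$ are less than $1/3$. Hence $q_n<1/3$ for all $n\ge4$. ∎

**Lemma A.2.** *If $n\ge3$ and $V>3t$, then $\Delta=\iint_{D\times D^c}\kappa(y-p)\,dy\,dp>t^2$.*

*Proof.* Put $\theta:=V/t>3$. By Riesz's inequality, we may assume that $D=B_R$ with $R=\theta^{1/n}$.

Let $w$ be a random vector with density $\kappa/t$, and let $X:=|w|/2\in[0,1]$. Let $F_n(s)$ be the fraction of the unit ball of $\mathbb R^n$ on which $|x_1|\le s$. Since $|B_R\setminus(B_R+w)|=VF_n(X/R)$,
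$$\Delta=t^2\,\theta\;\mathbb EF_n(X/R).$$
The density of $|x_1|$ is proportional to $(1-s^2)^{(n-1)/2}$, and its ratio to the density in dimension $3$ is nonincreasing. So $F_n(s)\ge F_3(s)=(3s-s^3)/2$ on $[0,1]$. Using $R\le\theta^{1/3}$, $X^3\le X$, and $\theta^{2/3}>2$, we obtain
$$\frac\Delta{t^2}\ge\theta\,\mathbb EF_3(\theta^{-1/3}X)\ge\frac{3\theta^{2/3}-1}2\,\mathbb EX>\frac52\,\mathbb EX.$$

It remains to check that $\mathbb EX\ge2/5$. By the definition of $\kappa$ and Fubini's theorem, $\mathbb EX=\frac n{n+1}\mathbb Eu$, where $u\in[0,1]$ has density proportional to $u^{n-2}(1-u^2)^{(n-1)/2}$. For $n=3$, this gives $\mathbb Eu=8/15$ and $\mathbb EX=2/5$.

In general, $u^2$ has the beta distribution with parameters $\frac{n-1}2$ and $\frac{n+1}2$. Thus $\mathbb Eu^2=\frac{n-1}{2n}$ and $\mathbb Eu^4=\frac{n-1}{4n}$. Hölder's inequality gives
$$\mathbb Eu\ge\frac{(\mathbb Eu^2)^{3/2}}{(\mathbb Eu^4)^{1/2}}=\frac{n-1}{\sqrt2\,n}.$$
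For $n\ge4$, it follows that $\mathbb EX\ge\frac{n-1}{\sqrt2\,(n+1)}\ge\frac3{5\sqrt2}>\frac25$. ∎

## References

[1] F. Alter, V. Caselles, and A. Chambolle, *A characterization of convex calibrable sets in $\mathbb R^N$*, Math. Ann. 332 (2005).

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] D. Cioranescu and F. Murat, *Un terme étrange venu d'ailleurs*, in Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, Vol. II, Pitman, 1982.

[4] D. DeFord, H. Lavenant, Z. Schutzman, and J. Solomon, *Total variation isoperimetric profiles*, SIAM J. Appl. Algebra Geom. 3 (2019); arXiv:1809.07943.

[5] Z. Fattah, I. Ftouhi, and G. Saracco, *Monotonicity and evolution of total isoperimetric profiles under Minkowski regularization*, arXiv:2610.29704.

[6] L. Guth, *The width-volume inequality*, Geom. Funct. Anal. 17 (2007).

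[7] G. P. Leonardi and G. Saracco, *Two examples of minimal Cheeger sets in the plane*, arXiv:1709.00851.

[8] G. P. Leonardi and G. Saracco, *Minimizers of the prescribed curvature functional in a Jordan domain with no necks*, ESAIM Control Optim. Calc. Var. 26 (2020); arXiv:1912.09462.

[9] G. P. Leonardi and G. Saracco, *The isoperimetric problem in 2d domains without necks*, Calc. Var. Partial Differential Equations 61 (2022); arXiv:2108.10762.

[10] E. H. Lieb, *On the lowest eigenvalue of the Laplacian for the intersection of two domains*, Invent. Math. 74 (1983).

[11] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[12] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[13] R. L. Mattson, J. Gecsei, D. R. Slutz, and I. L. Traiger, *Evaluation techniques for storage hierarchies*, IBM Systems J. 9 (1970).

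[14] E. Stredulinsky and W. P. Ziemer, *Area minimizing sets subject to a volume constraint in a convex set*, J. Geom. Anal. 7 (1997).

[15] W. Stromquist and D. R. Woodall, *Sets on which several measures agree*, J. Math. Anal. Appl. 108 (1985).

[16] P. Zhang, D. DeFord, and J. Solomon, *Medial axis isoperimetric profiles*, Computer Graphics Forum 39 (2020); arXiv:2007.01428.
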